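# Convergence of Adaptive Threshold Elements with Limited Weights: A Proof by Counting the Overflow

Claude

*Autonomous unpublished manuscript*

Schoenborn and Stanke showed that the error correction algorithm with weights limited to $[-1,1]$ makes finitely many corrections if the classes are bounded and $\delta_1$-separable and the correction factor satisfies $0<\gamma<2\delta_1/|y|^2_{\max}$. This theorem is proved here by counting the amounts cut off from the weights, without distances to a solution vector and without properties of projections. The same count gives the sufficient weight interval and, for zero initial weights, the correction bound directly from a positive gap between the convex hulls. It also enlarges the admissible range of $\gamma$ to a limit at which examples oscillate.

## 1. INTRODUCTION

A digital adaptive threshold element stores its weights in a fixed interval. A weight which leaves the interval during training is cut back to the nearer end. Schoenborn and Stanke [10, Theorem 1] proved that training on separable classes nevertheless ends if the correction factor is small enough. They also estimated the number of corrections and the required interval in terms of the gap between the classes.

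The shortest earlier proof known to us shows that each correction lowers the squared distance to a solution vector. This argument is due to Ridgway [9]; see [4] and the recent generalization [3]. For limited weights one adds that projection onto a convex set does not increase the distance to its points [2, 10, 11]. For the gap estimates one further takes a hyperplane of greatest margin, converts it into a weight vector and scales this vector.

The proof below compares two rates instead. Separability forces the element to discard, up to a bounded total, at least $\gamma\delta_1$ per correction. The binomial formula allows it to discard at most $\gamma^2|y|^2_{\max}/2$.

Several ideas are borrowed. The comparison of a linear estimate with a quadratic one is Novikoff's [8]. Squaring a truncated recursion and keeping the truncated amount is Kingman's device for queues [5]. Projection residuals are also carried along in [1], and truncation of perceptron weights at zero is treated in [6]. For unlimited weights, a proof using the convex hull in place of a solution vector appears in [7].

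The extent of the simplification should be stated plainly. For the gap estimates, the separating hyperplane, the solution vector and the projection property all disappear. For Theorem 1 alone the gain is only that the projection property is replaced by the binomial formula. The distance proof already takes just a few lines, and ours is not shorter. The two are related, since we estimate separately the variable terms of $|w-u|^2=|w|^2-2uw+|u|^2$.

Part 2 contains the definitions and part 3 the one inequality on which the paper rests. Theorem 1 and the weight interval follow in part 4, and the correction bound in part 5. Part 6 treats the limit of the correction factor. No cited result is used in the proofs.

## 2. PATTERN SPACE, SEPARABILITY AND OVERFLOW

Let $\mathscr K1,\mathscr K2\subset\mathbb R^n$ be nonempty bounded classes, and let $c=x_{n+1}>0$ be the additional component. The augmented patterns are $y=(x,c)$ for $x\in\mathscr K1$ and $y=(-x,-c)$ for $x\in\mathscr K2$. Inner products are written by juxtaposition, $|z|$ is the Euclidean length, and $\|z\|=\sum_i|z_i|$. We put

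$$r=|x|_{\max}=\sup|x|,\qquad R=|y|_{\max}=\sqrt{r^2+c^2}.$$

The distance between the convex hulls of the classes is the gap $2\hat\Delta$.

**Definition 1** (as in [10]). The classes are *$\delta_1$-separable* if some vector $u$ satisfies

$$uy\ge\delta_1>0\ \text{ for all } y,\qquad |u_i|\le 1\ \text{ for all } i. \tag{1}$$

With weight interval $[-W,W]$, $W>0$, and correction factor $\gamma>0$, the algorithm is

$$w_1\text{ arbitrary},\qquad w_{t+1}=[\,w_t+\gamma y_t\,],\quad\text{where } w_ty_t\le0. \tag{2}$$

The brackets replace every component above $W$ by $W$ and every component below $-W$ by $-W$. The index $t$ counts corrections only, and the misclassified patterns $y_t$ may come in any order. Training continues as long as a misclassified pattern exists. A bound on the number of corrections therefore means that a *solution*, a vector with $wy>0$ for all $y$, is reached.

**Definition 2.** The *overflow* at step $t$ is $e_t=w_t+\gamma y_t-w_{t+1}$. The *total overflow* of the first $T\ge1$ corrections is $L=\|e_1\|+\dots+\|e_T\|$.

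With $s=y_1+\dots+y_T$ this definition gives

$$\gamma s=w_{T+1}-w_1+e_1+\dots+e_T. \tag{3}$$

## 3. UPPER BOUND OF THE OVERFLOW

If an amount $\ell>0$ is cut off from a weight, its square falls from $(W+\ell)^2$ to $W^2$, that is, by $2W\ell+\ell^2$. Adding over the components and using $w_ty_t\le0$, we get

$$|w_{t+1}|^2+2W\|e_t\|+|e_t|^2=|w_t+\gamma y_t|^2\le|w_t|^2+\gamma^2R^2. \tag{4}$$

We omit $|e_t|^2$ and sum over $t$:

$$|w_{T+1}|^2+2WL\le|w_1|^2+T\gamma^2R^2. \tag{5}$$

This holds whether or not the classes are separable.

## 4. SUFFICIENT INTERVAL OF WEIGHTS

**Theorem 1** (Schoenborn and Stanke). Let the classes be $\delta_1$-separable, $W=1$, and

$$0<\gamma<\frac{2\delta_1}{R^2}.$$

Then algorithm (2) reaches a solution after finitely many corrections, from every $w_1$.

*Proof.* Multiply Eq. (3) by $u$ and apply (1) and then (5):

$$T\gamma\delta_1\;\le\;\|w_{T+1}-w_1\|+L\;\le\;n+1+\|w_1\|+\tfrac12|w_1|^2+\tfrac12T\gamma^2R^2. \tag{6}$$

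Since $\gamma\delta_1>\frac12\gamma^2R^2$, this bounds $T$. ∎

The same line covers two variants of the algorithm.

- For factors $\gamma_t>0$ depending on the step, it bounds $\sum_{t\le T}\gamma_t(2\delta_1-\gamma_tR^2)$. The factors may thus vary in any closed subinterval of $(0,2\delta_1/R^2)$.
- If corrections are made whenever $w_ty_t\le\delta$, where $0\le\delta<\delta_1$, the right side of (4) grows by $2\gamma\delta$. The condition becomes $\gamma<2(\delta_1-\delta)/R^2$.

Dividing all weights by $W$ turns the algorithm with factor $1$ and interval $[-W,W]$ into the one with factor $1/W$ and interval $[-1,1]$. This gives the digital form of the theorem.

**Corollary 1.** For $\delta_1$-separable classes and $\gamma=1$, every $W>R^2/(2\delta_1)$ ensures convergence.

We now assume only $\hat\Delta>0$ and take $\gamma=1$. Write $z^+$ for the first $n$ components of a vector $z$. Let $T_1$ of the $T$ corrections come from $\mathscr K1$ and $T_2$ from $\mathscr K2$, and let $p$ and $q$ be the means of the corresponding patterns $x$. If a class has caused no correction, any of its points serves as the mean. Then $s^+=T_1p-T_2q$ and $s_{n+1}=c(T_1-T_2)$, so that

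$$T\,\frac{p-q}{2}=s^+-\frac{s_{n+1}}{c}\,\frac{p+q}{2}.$$

The points $p$ and $q$ lie in the two convex hulls. Hence $|p-q|\ge2\hat\Delta$ and $|p+q|\le2r$, and

$$T\hat\Delta\le N(s),\qquad\text{where } N(z)=|z^+|+\frac rc\,|z_{n+1}|.$$

The function $N$ satisfies the triangle inequality. Moreover $N(z)\le(R/c)|z|$ by Cauchy's inequality, and $N(z)\le m\|z\|$ with $m=\max(1,r/c)$. Eq. (3) therefore yields

$$T\hat\Delta\le\frac Rc\,|w_{T+1}-w_1|+mL. \tag{7}$$

**Theorem 2.** Let $\hat\Delta>0$, $\gamma=1$ and

$$W>w_g=\frac{mR^2}{2\hat\Delta}. \tag{8}$$

Then algorithm (2) reaches a solution after finitely many corrections, from every $w_1$.

*Proof.* The first term on the right of (7) is bounded independently of $T$. By (5) the second is at most $m(|w_1|^2+TR^2)/(2W)$. Since $mR^2/(2W)<\hat\Delta$, this bounds $T$. ∎

A positive gap forces $r>0$ and thus $m<R/c$. The value $W=R^3/(2c\hat\Delta)$ of [10, Eq. (21)] therefore satisfies (8). For $c=r$ we obtain

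$$w_g=\frac{|x|^2_{\max}}{\hat\Delta}, \tag{9}$$

which removes the factor $\sqrt{27}/4\approx1.3$ from [10, Eq. (22)].

## 5. INTERVAL OF WEIGHTS AND NUMBER OF CORRECTIONS

The term $|w_{T+1}|^2$ in (5) has not yet been used. It supplies the correction bound.

**Theorem 3.** Let $\hat\Delta>0$, $\gamma=1$ and $w_1=0$. If $W\ge2w_g$, or if the weights are unlimited, the number of corrections is at most

$$t_g=\frac{R^4}{c^2\hat\Delta^2}. \tag{10}$$

*Proof.* A finite run with unlimited weights is also a run of (2) for all large $W$, so we may assume $2w_g\le W<\infty$. Put $A=R^3/(c\hat\Delta)$. Multiplying (7) by $2R^2/\hat\Delta$ and using (5) gives

$$2TR^2\le2A|w_{T+1}|+2WL\le A^2+|w_{T+1}|^2+2WL\le A^2+TR^2.$$

Hence $T\le A^2/R^2=t_g$. ∎

This is the bound of [10, Eq. (14)]. The choice $c=r$, which led to (9), gives $t_g=4|x|^2_{\max}/\hat\Delta^2$.

For $\delta_1$-separable classes, still with $\gamma=1$ and $w_1=0$, Eqs. (1) and (3) give $T\delta_1\le|u|\,|w_{T+1}|+L$ in place of (7). After multiplication by $2R^2/\delta_1$, the same calculation shows $T\le R^2|u|^2/\delta_1^2$ whenever $W\ge R^2/\delta_1$. This recovers [10, Eqs. (12) and (25)].

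## 6. LIMIT OF THE CORRECTION FACTOR, WITH AN EXAMPLE

Keeping the term $|e_t|^2$ of (4) strengthens Theorem 1.

**Theorem 4.** Let $u$ satisfy (1), let $W=1$, and let the constant factor $\gamma>0$ satisfy

$$\gamma\left(R^2-\frac{\delta_1^2}{|u|^2}\right)<2\delta_1. \tag{11}$$

Then algorithm (2) reaches a solution after finitely many corrections, from every $w_1$.

*Proof.* Suppose that the corrections never end. Let $b_T$ be the mean of $ue_1,\dots,ue_T$. By (1) and (3),

$$b_T\ge\gamma\delta_1-\frac{n+1+\|w_1\|}{T}.$$

We have $\|e_t\|\ge ue_t$ and $|e_t|^2\ge(ue_t)^2/|u|^2$, and a mean of squares is at least the square of the mean. Averaging (4) over $t\le T$ therefore gives

$$2b_T+\frac{b_T^2}{|u|^2}\le\gamma^2R^2+\frac{|w_1|^2}{T}.$$

The left side is increasing in $b_T\ge0$. Letting $T\to\infty$, we obtain $2\gamma\delta_1+\gamma^2\delta_1^2/|u|^2\le\gamma^2R^2$, contrary to (11). ∎

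In particular, $\gamma=2\delta_1/R^2$ is admissible in Theorem 1, and $W=R^2/(2\delta_1)$ in Corollary 1.

Equality in (11) cannot be allowed in any dimension $n$. Choose $0<\delta_1\le c$ and

$$x=\frac{\delta_1}{n}(1,\dots,1),\qquad \mathscr K1=\{x\},\qquad \mathscr K2=\{-x\}.$$

The augmented patterns are $y_\pm=(x,\pm c)$. The vector $u=(1,\dots,1,0)$ satisfies (1), and $R^2-\delta_1^2/|u|^2=c^2$. Equality in (11) thus means $\gamma=2\delta_1/c^2$.

Start from $w_1=(1,\dots,1,-\delta_1/c)$. Then $w_1y_+=0$, and the correction gives $w_2=(1,\dots,1,\delta_1/c)$. Now $w_2y_-=0$, and the next correction restores $w_1$. Training never ends. For $n=1$ and $R=1$ this factor is $2\delta_1/(1-\delta_1^2)$, the value above which oscillating examples are reported in [10].

## 7. SUMMARY

Cutting an amount $\ell$ off a weight lowers its square by at least $2W\ell$. The resulting bound (5) on the total overflow proves the convergence theorem of [10] for $\delta_1$-separable classes in the single further step (6). For classes with a positive gap it gives the sufficient interval (8) without a separating hyperplane. For zero initial weights and a doubled interval it also gives the correction bound (10). Retaining the squared overflow extends convergence to the range (11), at whose boundary two patterns can already cause oscillation.
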